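# Escaping Strongly Regular Saddle Points of $C^{1,1}$ Functions Can Take Exponentially Many Queries, with Application to Globalization of Riemannian Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong metric regularity of the gradient characterizes tilt stability at a local minimizer, but it also holds at saddle points. We prove that it does not allow black-box algorithms to leave such points efficiently. For every $\varepsilon\in(0,\frac12)$ and every sufficiently large dimension $n$, we construct $C^{1,1}$ functions, in normal coordinates on an arbitrary Riemannian manifold, whose gradient is bi-Lipschitz with constants $1\pm\varepsilon$. Their Hessian is within $\varepsilon$ of a reflection everywhere except at the unique stationary point. In the worst case over these functions, a randomized algorithm that sees all derivatives away from that point needs $e^{c(\varepsilon)n}$ queries to find any point of lower value. We also consider smooth functions on $\mathbb R^n$ that have fixed regularity constants, equal $\frac12\|x\|^2$ outside the unit ball, and have a $\rho$-Lipschitz Hessian with $\rho\ge n^2$. For large $n$, the query complexity of approaching a tilt stable minimizer of such a function is of order $\min\{\log\rho,e^{\Theta(n)}\}$. Hence no black-box globalization of a Riemannian Newton method reaches such minimizers in a number of queries polynomial in the dimension and the regularity constants alone.

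**Keywords:** tilt stability, strong metric regularity, saddle points, oracle complexity, Riemannian Newton methods

**MSC Classification:** 49J53, 90C26, 90C31, 90C60

## 1 Introduction

Let $M$ be a Riemannian manifold of dimension $n$, and suppose that an algorithm for

$$\min_{x\in M}f(x)\tag{1.1}$$

has found a stationary point $\bar x$. If $f$ is $C^2$ and $\operatorname{Hess}f(\bar x)$ is invertible, it is clear how to continue. Either the Hessian is positive definite and $\bar x$ is a tilt stable minimizer, or an eigenvector gives a direction along which $f$ falls below $f(\bar x)$.

Shi and Chao [1] develop tilt stability on Riemannian manifolds for functions that need not be $C^2$. They prove local superlinear convergence of a generalized Riemannian Newton method at tilt stable minimizers, under semismoothness, and leave its globalization open [1, Remark 1]. The counterpart of an invertible Hessian in this theory is strong metric regularity of the subdifferential. This condition implies tilt stability when $\bar x$ is a local minimizer. That hypothesis is omitted in [1, Theorem 3.5(iv)], but $f(x)=-\|x\|^2$ shows that it is needed. A globalized method must therefore be able to leave strongly regular saddle points.

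There is good reason to expect that it can. If $f$ is $C^{1,1}$, the Hessian has the same index at almost every point near such a saddle [2], and its negative eigenvalues are bounded away from zero. Negative curvature is thus visible almost everywhere, and no other stationary point is nearby.

We show that this expectation fails, even when all constants are nearly ideal.

- There are $C^{1,1}$ saddles whose Hessian is within $\varepsilon$ of a reflection at every point other than $\bar x$, but for which finding any point below the critical value takes $e^{cn}$ queries (Theorem 3.2). Here $c$ depends only on $\varepsilon$, and $n$ is large. The algorithm may be randomized, may see all derivatives at points other than $\bar x$, and may take exact proximal steps with parameter at most $\frac14$.
- If values and gradients carry a relative error of $2^{-e^{cn}}$, then $e^{cn}$ evaluations cannot reliably distinguish these saddles from the tilt stable minimizer of $\frac12d(x,\bar x)^2$ (Theorem 3.3).
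- For the uniformly regular smooth functions of Section 4, with $\rho$-Lipschitz Hessian and $\rho\ge n^2$, the complexity of approaching a local minimizer is of order $\min\{\log\rho,e^{\Theta(n)}\}$ (Theorem 4.3). The hard functions have just three stationary points: one saddle and two tilt stable global minimizers.

Our functions are built from $\frac12\|x\|^2-V(x)^2$, where $\|\nabla V\|\approx1$ and $V\nabla^2V\approx0$. At the largest scale, $V$ is an unknown linear coordinate. Near its zero set, $V$ turns slowly into a second random coordinate, then at a smaller scale into a third, and so on. An algorithm has to uncover these coordinates one at a time, starting from the finest. The main idea is to use oscillating nonlinear coordinates, each of which concentrates near zero at its own scale. This makes room for exponentially many of them in dimension $n$.

We now discuss the closest earlier work.

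**Tilt stability and strong metric regularity.** Tilt stability was introduced in [3]. Its relation to strong metric regularity at local minimizers is established in [4, 5] and carried to manifolds in [1]. Guerra and Tione [2] prove constancy of the index for $C^{1,1}$ functions whose Hessian determinant has a uniform sign. Ouyang and Milzarek [6] give a second-order criterion under which metric regularity implies strong metric regularity for definable prox-regular functions. These results do not address the cost of finding a descent direction.

**Escaping saddle points.** Polynomial bounds for smooth functions are proved in [7, 8] and, on manifolds, in [9, 10]. They depend on a Lipschitz constant of the Hessian. Exponential repulsion from nondegenerate saddles is exploited in [11], and our upper bound uses the same mechanism. For nonsmooth functions, [12] proves avoidance in the presence of an active manifold, and [13] obtains rates when the Moreau envelope has a Lipschitz Hessian near stationary points. Avoidance theorems for $C^2$ functions, such as those in [14], are asymptotic. Our results show that strong metric regularity cannot replace quantitative continuity of the Hessian in a polynomial bound.

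**Oracle lower bounds.** The local oracle model goes back to [15]. We borrow the method of revealing a random chain one link per query from [16, 17, 18]. Those chains consist of orthonormal vectors, so their length is at most the dimension. The exponential escape time in [19] concerns gradient descent and disappears when perturbations are added. The closest result in spirit is [20], where local algorithms fail to make progress in subexponential time on Lipschitz functions whose nearly stationary points are all global minimizers. Our functions instead have a nearly isometric gradient. The slow logarithmic rotation that we use is classical in the study of near-isometries [21, 22], and our cutoffs use Lasry–Lions regularization [23].

Section 2 fixes the terminology. Section 3 constructs the hard saddle points. Section 4 determines the complexity of globalization, and Section 5 concludes. A smoothing lemma is proved in the appendix.

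## 2 Preliminaries

We write $B(x,r)$ for a closed Euclidean ball and $\mathbb B:=B(0,1)$. Higher derivatives are measured in the operator norm. A *reflection* is a matrix $R_e:=I-2ee^T$ with $\|e\|=1$. Unless stated otherwise, $C$ denotes an absolute constant whose value may change from line to line.

### 2.1 Tilt stability and strong metric regularity

Let $U$ be a normal ball centered at $\bar x\in M$, and identify $T_{\bar x}M$ isometrically with $\mathbb R^n$. Let $f:U\to\mathbb R$ be $C^1$ with $\operatorname{grad}f(\bar x)=0$, and put $F:=f\circ\exp_{\bar x}$. The definitions of [1] can be expressed through $F$ as follows.

**Definition 1** (tilt stability and strongly regular saddles) The point $\bar x$ is a *tilt stable minimizer* if, for some $r>0$, the map
$$v\mapsto\operatorname*{argmin}_{\|s\|\le r}\{F(s)-\langle v,s\rangle\}$$
is single-valued and Lipschitz near $0$ and vanishes at $0$. The gradient of $f$ is *strongly metrically regular* at $(\bar x,0)$ if $\nabla F$ has a single-valued Lipschitz local inverse at $0$. In each case the *modulus* is the infimum of the local Lipschitz constants. A *strongly regular saddle point* is a stationary point that has the second property and is not a local minimizer.

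If $f$ is $C^2$, tilt stability is equivalent to positive definiteness of $\operatorname{Hess}f(\bar x)$, and its modulus is the reciprocal of the smallest eigenvalue [1, 3].

### 2.2 Local algorithms

Two functions have the same *germ* along a compact set if they agree on a neighborhood of that set.

**Definition 2** (local algorithm) A *deterministic local algorithm* chooses query points $x_1,x_2,\dots$, where $x_t$ is an arbitrary function of the germs of $f$ at $x_1,\dots,x_{t-1}$. A *randomized local algorithm* is a random choice of a deterministic one. The output of an algorithm counts as its last query.

A query therefore returns all derivatives, classical or generalized, and computation between queries is unrestricted. Gradient, trust-region and Newton methods are covered, together with line searches, random perturbations and sampling.

We will use Hoeffding's inequality [24]: if the $X_i$ are independent and centered with $|X_i|\le a_i$, then

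$$\mathbb P\Big(\Big|\sum_iX_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ia_i^2}\Big).\tag{2.1}$$

## 3 Strongly Regular Saddle Points

All our lower bounds come from the following construction.

**Proposition 3.1** (hidden coordinate) *For every $\varepsilon\in(0,\frac1{20}]$ there exist $c_0>0$ and $K\ge2$ with the following property. For all $n\ge2$ and $m\ge1$ there is a random pair $(u,V)$, taking finitely many values, such that $u\in\mathbb R^n$ is a unit vector, $V\in C^\infty(\mathbb R^n)$, and:*

(i) *For every $x\in\mathbb B$,*
$$\big|\|\nabla V(x)\|-1\big|\le\varepsilon,\qquad|V(x)|\,\|\nabla^2V(x)\|\le\varepsilon,\qquad|V(x)-\langle\nabla V(x),x\rangle|\le\varepsilon.$$

(ii) *For every $x\in\mathbb B$, either $V=\langle u,\cdot\rangle$ near $x$, or $\max\{|V(x)|,|\langle u,x\rangle|\}\le\varepsilon$.*

(iii) *$\|\nabla^2V\|+\|\nabla^3V\|\le nK^m$ on $\mathbb B$.*

(iv) *Suppose that a deterministic procedure chooses $x_1,\dots,x_m\in\mathbb B$ successively, and receives after each choice the germ of $V$ along $B(x_t,4|V(x_t)|)$. Then, with probability at least $1-12m^2e^{-c_0n}$,*
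$$|V(x_t)|\le\varepsilon^{m-t+1}\qquad(t=1,\dots,m).$$

*Proof* Let $0<\tau\le\min\{\varepsilon,\frac1{200}\}$ be a number depending only on $\varepsilon$, to be fixed in Claim 3. Put

$$L:=\log(1/\tau),\qquad\delta:=\tau^4,\qquad\lambda_j:=\tau^{2j},\qquad b:=\lfloor n/2\rfloor.$$

Let $I_j:=\{1,\dots,b\}$ for even $j$ and $I_j:=\{b+1,\dots,2b\}$ for odd $j$. Let $u$ have independent uniform entries $\pm b^{-1/2}$ on $I_0$ and zero entries elsewhere, and set $w_0:=\langle u,\cdot\rangle$. For $1\le j\le m$ set

$$w_j(x):=\frac{\sqrt2\,\lambda_j}{b}\sum_{i\in I_j}\sin\Big(\frac{\sqrt b\,x^{i}}{\lambda_j}+\phi_{ji}\Big),\tag{3.1}$$

where $x^i$ is the $i$th coordinate of $x$. The phases $\phi_{ji}$ are uniform on $\{0,\frac\pi2,\pi,\frac{3\pi}2\}$ and independent of each other and of $u$. Thus $w_0,\dots,w_m$ are independent. Differentiation gives, on all of $\mathbb R^n$,

$$\|\nabla w_j\|\le\sqrt2,\qquad\|\nabla^2w_j\|\le\frac{\sqrt2}{\lambda_j},\qquad\|\nabla^3w_j\|\le\frac{\sqrt n}{\lambda_j^2},\qquad\nabla w_{j-1}\perp\nabla w_j.\tag{3.2}$$

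We measure how atypical a point is for $w_j$ by

$$q_j(x):=\max\Big\{\frac{|w_j(x)|}{\lambda_j},\ \big|\|\nabla w_j(x)\|^2-1\big|,\ |\langle\nabla w_j(x),x\rangle|\Big\}.$$

**Claim 1:** For $0\le j\le m$, fixed $x\in\mathbb B$, and all $y\in\mathbb R^n$,

$$|q_j(x)-q_j(y)|\le\frac{4\|x-y\|}{\lambda_j},\qquad\mathbb P\big(q_j(x)>\delta/2\big)\le6e^{-c_0n},\qquad c_0:=\frac{\tau^8}{48}.\tag{3.3}$$

The first inequality follows from (3.2). For the third entry of $q_j$, use
$$\langle\nabla w_j(y),y\rangle-\langle\nabla w_j(x),x\rangle=\langle\nabla w_j(y),y-x\rangle+\langle\nabla w_j(y)-\nabla w_j(x),x\rangle.$$

For the second inequality, let $j\ge1$ and write $\xi_i$ for the argument of the sine in (3.1). The three entries of $q_j(x)$ are the absolute values of

$$\frac{\sqrt2}b\sum_{i\in I_j}\sin\xi_i,\qquad\frac1b\sum_{i\in I_j}\cos2\xi_i,\qquad\sqrt{\frac2b}\sum_{i\in I_j}x^i\cos\xi_i.$$

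Each is a sum of independent centered variables with $\sum a_i^2\le2/b$. By (2.1), each exceeds $\delta/2$ in absolute value with probability at most $2e^{-b\delta^2/16}$. The same bound holds for $q_0(x)=|\langle u,x\rangle|$. Since $b\ge n/3$, the claim follows.

We now define $V$. For $1\le j\le m$ consider the decreasing closed sets

$$T_j:=\{x\in\mathbb R^n\mid q_i(x)\le\delta\text{ for }0\le i\le j\}.\tag{3.4}$$

Let $h_j$ be the smoothed squared distance to $T_j$ given by Lemma A.1 with $r=\tau^3\lambda_j$. In particular,

$$\operatorname{dist}(x,T_j)^2-2\tau^6\lambda_j^2\le h_j(x)\le2\operatorname{dist}(x,T_j)^2+2\tau^6\lambda_j^2.\tag{3.5}$$

Fix a smooth function $\Theta:\mathbb R\to[0,\frac\pi2]$ that equals $\frac\pi2$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Put

$$\theta_j:=\Theta\Big(\frac{\log(h_j/\lambda_j^2)}{2L}\Big),\qquad S_j:=\{h_j\le\tau^2\lambda_j^2\},\tag{3.6}$$

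with $\theta_j:=\frac\pi2$ where $h_j=0$. If $T_j$ is empty, put $\theta_j:=0$ and $S_j:=\emptyset$. The function $\theta_j$ is smooth, vanishes outside $S_j$, and equals $\frac\pi2$ where $h_j\le\tau^4\lambda_j^2$. Finally, define

$$V_0:=w_0,\qquad V_j:=\cos\theta_j\,V_{j-1}+\sin\theta_j\,w_j,\qquad V:=V_m.\tag{3.7}$$

**Claim 2:** If $x\notin S_1$, then $V=w_0$ near $x$. Otherwise, if $j$ is the largest index with $x\in S_j$, then

$$V=\cos\theta_j\,w_{j-1}+\sin\theta_j\,w_j\qquad\text{near }x.\tag{3.8}$$

Let $y\in S_{i+1}$ with $i\ge1$. By (3.5),
$$\operatorname{dist}(y,T_i)^2\le\operatorname{dist}(y,T_{i+1})^2\le2\tau^2\lambda_{i+1}^2=2\tau^6\lambda_i^2.$$
Hence $h_i(y)\le6\tau^6\lambda_i^2<\tau^4\lambda_i^2$. It follows that $S_{i+1}\subset S_i$, and that $\theta_i=\frac\pi2$ and $V_i=w_i$ near $S_{i+1}$. Since the sets $S_i$ are closed, the claim follows from (3.7).

**Claim 3:** If $\tau$ is sufficiently small, then (i)–(iii) hold.

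These assertions are immediate outside $S_1$. Let $x\in\mathbb B\cap S_1$, take $j$ as in (3.8), and put

$$\sigma:=\max\{\sqrt{h_j(x)},\ \tau^2\lambda_j\}\in[\tau^2\lambda_j,\tau\lambda_j].$$

By (3.5), some point of $T_j$ lies within $\sqrt2\sigma$ of $x$. Since $\delta\lambda_{j-1}=\tau^2\lambda_j\le\sigma$, the bounds (3.2) and (3.3) give

$$|w_i(x)|\le3\sigma,\qquad q_i(x)\le6\tau\qquad(i=j-1,j).\tag{3.9}$$

Write $\theta:=\theta_j$. Its derivatives vanish at $x$ unless $h_j(x)=\sigma^2$. Lemma A.1(b) and (3.6) therefore give, at $x$,

$$\|\nabla\theta\|\le\frac C{L\sigma},\qquad\|\nabla^2\theta\|\le\frac C{L\sigma^2},\qquad\|\nabla^3\theta\|\le\frac{Cn}{\tau^3\lambda_j\sigma^2}.\tag{3.10}$$

Set
$$Z:=-\sin\theta\,w_{j-1}+\cos\theta\,w_j,$$
$$p:=\cos\theta\,\nabla w_{j-1}+\sin\theta\,\nabla w_j,\qquad p':=-\sin\theta\,\nabla w_{j-1}+\cos\theta\,\nabla w_j.$$
Differentiating (3.8), we obtain $\nabla V=p+Z\nabla\theta$ and

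$$\nabla^2V=\cos\theta\,\nabla^2w_{j-1}+\sin\theta\,\nabla^2w_j+p'\nabla\theta^T+\nabla\theta\,p'^T+Z\nabla^2\theta-V\nabla\theta\nabla\theta^T.$$

By (3.9) and the orthogonality in (3.2), at $x$ we have
$$|V|,|Z|\le5\sigma,\qquad\big|\|p\|^2-1\big|\le6\tau,\qquad|\langle p,x\rangle|\le9\tau.$$
Consequently,

$$\|Z\nabla\theta\|\le\frac CL,\qquad\|\nabla^2V\|\le\frac C{\lambda_j}+\frac C{L\sigma}.$$

Each of the three quantities in (i) is thus at most $C(\tau+1/L)$. We fix $\tau$ so that this is at most $\varepsilon$. The choice is independent of $n$ and $m$.

Next, $|V(x)|\le5\tau^3\le\varepsilon$ and
$$|\langle u,x\rangle|\le\delta+\operatorname{dist}(x,T_1)\le\tau^4+\sqrt2\tau^3\le\varepsilon,$$
which proves (ii). The product rule in (3.8), together with (3.2), (3.9) and (3.10), gives
$$\|\nabla^2V(x)\|+\|\nabla^3V(x)\|\le Cn\tau^{-5}\lambda_j^{-2}\le Cn\tau^{-4m-5}.$$
This proves (iii) with $K=C\tau^{-9}$.

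For $1\le k\le m$, let $V^{(k)}$ be the function obtained by starting the construction at level $k$. That is, we start the recursion (3.7) from $w_k$, and for $j>k$ we use the angles $\theta_j^{(k)}$ associated with the sets
$$T_j^{(k)}:=\{x\mid q_i(x)\le\delta\text{ for }k\le i\le j\}.$$
Then $V^{(k)}$ depends only on $w_k,\dots,w_m$.

**Claim 4:** Let $x\in\mathbb B$ satisfy $q_i(x)\le\delta/2$ for $0\le i\le k$. Then $|V(x)|\le\delta\lambda_k/2$, and $V$ and $V^{(k)}$ have the same germ along $B(x,4|V(x)|)$.

Let $\|y-x\|<\tau\lambda_{k+1}=\tau^3\lambda_k$. Since $x\in T_k$, (3.5) gives $h_k(y)\le4\tau^6\lambda_k^2$. Hence $V_k(y)=w_k(y)$.

By (3.3), $q_i\le\delta$ on $B(x,\lambda_{k+1}/8)$ for every $i<k$, because $\delta\lambda_{k-1}=\lambda_{k+1}$. Since $17\tau\le\frac18$, the sets $T_j$ and $T_j^{(k)}$ agree in $B(y,16\tau\lambda_j)$ for every $j>k$. If both sets are farther than $2\tau\lambda_j$ from $y$, then $\theta_j(y)=\theta_j^{(k)}(y)=0$ by (3.5). Otherwise, Lemma A.1(c) with $R=\tau\lambda_j$ gives $\theta_j(y)=\theta^{(k)}_j(y)$. Therefore

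$$V=V^{(k)}\qquad\text{on }\{y\mid\|y-x\|<\tau^3\lambda_k\}.\tag{3.11}$$

It remains to bound $V(x)$. If $k=m$ or $x\notin S_{k+1}$, then $V(x)=w_k(x)$, and $|w_k(x)|\le\delta\lambda_k/2$. In the remaining case we use a sharper form of the estimates above.

For this purpose we record the restriction under which Claim 4 will be used, and the weaker conclusion that holds without it. If $x\in S_{k+1}$, then Claim 3 gives only
$$|V(x)|\le5\tau\lambda_{k+1}=5\tau^3\lambda_k.$$
Thus the conclusion as first worded is established when $k=m$ or $x\notin S_{k+1}$. In all cases, applying (3.11) with $k-1$ in place of $k$ gives the following version, which is the only one used below:

$$\begin{gathered}\text{if }k\ge1\text{ and }q_i(x)\le\delta/2\text{ for }0\le i\le k,\text{ then }|V(x)|\le5\tau^3\lambda_k,\\ \text{and }V,\ V^{(k-1)}\text{ have the same germ along }B(x,4|V(x)|).\end{gathered}\tag{3.12}$$

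Here $V^{(0)}:=V$, and we used $20\tau^3\lambda_k<\tau^3\lambda_{k-1}$.

We finally prove (iv). Since (3.12) uses two levels per query, we carry out the whole construction with $2m$ levels in place of $m$. Assertions (i) and (ii) are unaffected, and (iii) holds after replacing $K$ by $K^2$.

Put $k_t:=2(m-t+1)$. Run the procedure with simulated answers, using $V^{(k_t-1)}$ in place of $V$ at step $t$, and call its choices $\tilde x_1,\dots,\tilde x_m$. The point $\tilde x_t$ depends only on the $w_i$ with $i>k_t$. It is therefore independent of $w_0,\dots,w_{k_t}$.

Consider the event
$$q_i(\tilde x_t)\le\delta/2\qquad\text{for all }1\le t\le m\text{ and }0\le i\le k_t.$$
By the proof of Claim 1, each condition with $i\ge1$ fails with probability at most $6e^{-c_0n}$, and each condition with $i=0$ fails with probability at most $2e^{-c_0n}$. The event thus fails with probability at most
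$$(6m(m+1)+2m)e^{-c_0n}\le14m^2e^{-c_0n}.$$
Since $\min\{1,14m^2e^{-c_0n}\}\le12m^2e^{-c_0n/2}$, halving $c_0$ gives the probability required in (iv).

On this event, (3.12) and induction on $t$ show that the true and simulated answers coincide. Hence $x_t=\tilde x_t$ and $|V(x_t)|\le5\tau^3\lambda_{k_t}\le\varepsilon^{m-t+1}$ for every $t$. □

We now turn the hidden coordinate into a saddle point.

**Theorem 3.2** (exponential lower bound for escape) *For every $\varepsilon\in(0,\frac12)$ there exist $c>0$ and $n_0$ such that the following holds. Let $M$ be a Riemannian manifold of dimension $n\ge n_0$, and let $U$ be a normal ball centered at $\bar x\in M$. There is a finite family $\mathcal H$ of $C^{1,1}$ functions $f=F\circ\exp_{\bar x}^{-1}$ on $U$, where $F:\mathbb R^n\to\mathbb R$ is positively homogeneous of degree two and $C^\infty$ away from $0$, with these properties:*

(i) *For every $s\ne0$, the matrix $\nabla^2F(s)$ is within $\varepsilon$ of a reflection.*

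(ii) *The map $\nabla F$ is a bijection of $\mathbb R^n$, and*
$$(1-\varepsilon)\|s-s'\|\le\|\nabla F(s)-\nabla F(s')\|\le(1+\varepsilon)\|s-s'\|.$$
*Thus $\bar x$ is the only stationary point of $f$, and $\operatorname{grad}f$ is strongly metrically regular there with modulus at most $1/(1-\varepsilon)$.*

(iii) *Along some geodesic through $\bar x$, one has $f(x)=f(\bar x)-\frac12d(x,\bar x)^2$.*

(iv) *For every randomized local algorithm making at most $e^{cn}$ queries in $U\setminus\{\bar x\}$, there is $f\in\mathcal H$ such that, with probability at least $1-e^{-cn}$, every query $x$ satisfies*
$$f(x)\ge f(\bar x)+\big(\tfrac12-\varepsilon\big)d(x,\bar x)^2.$$
*This remains true if a query at $\exp_{\bar x}(s)$ also returns the exact proximal points $\operatorname{argmin}_y\{F(y)+\frac1{2\gamma}\|y-s\|^2\}$ for all $\gamma\in(0,\frac14]$.*

*Proof* Apply Proposition 3.1 with $\varepsilon':=\varepsilon/20$. Put $c:=c_0/5$ and $m:=\lceil e^{cn}\rceil$. Choose $n_0\ge3$ so that

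$$12m^3e^{-c_0n}\le e^{-cn}\qquad(n\ge n_0).\tag{3.13}$$

For $s\ne0$ write $\hat s:=s/\|s\|$, and define

$$W(s):=\|s\|V(\hat s),\qquad F(s):=\tfrac12\|s\|^2-W(s)^2,\qquad F(0):=0.\tag{3.14}$$

Let $\mathcal H$ consist of the functions arising from all values of $V$.

At a unit vector $s$, put $\alpha:=V(s)-\langle\nabla V(s),s\rangle$ and $P:=I-ss^T$. Then
$$\nabla W=\nabla V+\alpha s,\qquad\nabla^2W=P\,\nabla^2V\,P+\alpha P.$$
Proposition 3.1(ii) gives $|V|\le1$ on $\mathbb B$. Hence Proposition 3.1(i) and homogeneity yield

$$\big|\|\nabla W\|^2-1\big|\le5\varepsilon',\qquad|W|\,\|\nabla^2W\|\le2\varepsilon'\qquad\text{on }\mathbb R^n\setminus\{0\}.\tag{3.15}$$

Since $\nabla^2F=I-2\nabla W\nabla W^T-2W\nabla^2W$, this matrix is within $14\varepsilon'$ of $R_e$ for $e=\nabla W/\|\nabla W\|$. This proves (i). It also shows that $\nabla F$, extended by $\nabla F(0)=0$, is $(1+\varepsilon)$-Lipschitz.

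Euler's identity $\nabla F(s)=\nabla^2F(s)s$ gives $\|\nabla F(s)\|\ge(1-\varepsilon)\|s\|$. Thus $\nabla F$ is a proper local diffeomorphism of $\mathbb R^n\setminus\{0\}$ into itself, and hence a covering map. This space is connected and simply connected because $n\ge3$, so the covering is a diffeomorphism. The derivative of its inverse has norm at most $1/(1-\varepsilon)$, and the inverse extends continuously to $0$. This proves (ii).

By Proposition 3.1(ii), $V(\pm u)=\pm1$. Hence $F(tu)=-t^2/2$, which proves (iii).

For (iv), the germ of $f$ at $\exp_{\bar x}(s)$ is determined by $s$ and the germ of $V$ at $\hat s$. We check that the information allowed in Proposition 3.1(iv) also determines the proximal points. Since $I+\gamma\nabla F$ is strongly monotone with constant $\frac12$, the proximal point is the unique solution $y$ of $y+\gamma\nabla F(y)=s$, and $y\ne0$. For $z:=s/(1+\gamma)$ we have
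$$\|z+\gamma\nabla F(z)-s\|=2\gamma|W(z)|\,\|\nabla W(z)\|\le|W(z)|.$$
Therefore $\|y-z\|\le2|W(z)|$, and
$$\|\hat y-\hat s\|\le\frac{2\|y-z\|}{\|z\|}\le4|V(\hat s)|.$$
So $y$ is the unique solution of the proximal equation in a cone on which $\nabla F$ is known.

Every deterministic algorithm can thus be simulated by a procedure as in Proposition 3.1(iv). By (3.13), with probability at least $1-e^{-cn}$ over $V$, all its queries satisfy $|V(\hat s)|\le\varepsilon'$, and hence $F(s)\ge(\frac12-\varepsilon)\|s\|^2$. For a randomized algorithm, average this bound over its random choices. Some value of $V$ then satisfies the same bound. □

**Remark 1** Queries at $\bar x$ are excluded because the germ of a homogeneous function at the origin determines the whole function. The usual directional information at $\bar x$ is still available: the directional derivative of $\nabla F$ at $0$ in direction $s$ is $\nabla F(s)$, and the limiting Hessian along that ray is $\nabla^2F(s)$. Euler's identity also says that the semismoothness remainder of $\nabla F$ at $0$ vanishes. In normal coordinates, a Newton step from any point lands exactly on the saddle.

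A single exact Hessian distinguishes these functions from a convex one. Inexact first-order information does not. An *oracle with relative error $\beta$* for $F$ returns, at each $s$, a number within $\beta\|s\|^2$ of $F(s)$ and a vector within $\beta\|s\|$ of $\nabla F(s)$.

**Theorem 3.3** (testing tilt stability) *In the setting of Theorem 3.2, let $\beta:=2^{-e^{cn}}$. Suppose that a randomized test makes at most $e^{cn}$ calls to a value and gradient oracle, and accepts the exact oracle of $F_0:=\frac12\|\cdot\|^2$ with probability $\pi_0$. Then it accepts some oracle with relative error $\beta$, for the pullback $F$ of some $f\in\mathcal H$, with probability at least $\pi_0-e^{-cn}$.*

*Proof* Let the oracle for $F$ return $(F_0(s),s)$ whenever this answer is admissible, and exact data otherwise. Fix $s\ne0$. Proposition 3.1(iv) with $x_1=\hat s$ shows that $|V(\hat s)|\le20^{-m}$, except with probability $12m^2e^{-c_0n}$. In that case (3.14) and (3.15) give
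$$|F(s)-F_0(s)|\le2^{-m}\|s\|^2,\qquad\|\nabla F(s)-s\|\le2^{-m}\|s\|.$$
Since $2^{-m}\le\beta$, the answer $(F_0(s),s)$ is admissible. It is always admissible at $s=0$.

Fix the random choices of the test and run it on $F_0$. Its queries do not depend on $V$. By a union bound and (3.13), the oracle for $F$ gives the same answers to all of them with probability at least $1-e^{-cn}$. Averaging finishes the proof. □

The construction also gives a hard problem on a compact manifold. Its landscape resembles that of a Rayleigh quotient with a constant spectral gap.

**Corollary 3.4** (a smooth problem on the sphere) *For some $c>0$ and all sufficiently large $n$, there is a finite family of smooth functions $\varphi:\mathbb S^{n-1}\to[-\frac12,\frac12]$ with these properties:*

(i) *The local minimizers of $\varphi$ are two points $\pm u$. They have value $-\frac12$ and are tilt stable with modulus $\frac12$.*

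(ii) *Where $|\langle u,x\rangle|\ge\frac12$, one has $\varphi(x)=\frac12-\langle u,x\rangle^2$. Everywhere else, $\operatorname{Hess}\varphi$ has an eigenvalue at most $-1$.*

(iii) *For every randomized local algorithm making at most $e^{cn}$ queries, there is a member of the family on which it finds a value below $\frac14$ with probability at most $e^{-cn}$.*

*Proof* Take $\varepsilon=\frac14$ in Theorem 3.2, and let $\varphi=\frac12-W^2$ be the restriction of $F$ to the sphere. Assertion (iii) follows from Theorem 3.2(iv) with $M=\mathbb R^n$. The Riemannian Hessian is
$$\operatorname{Hess}\varphi=-2P\big(\nabla W\nabla W^T+W\nabla^2W\big)P+2W^2P.$$
In the second alternative of Proposition 3.1(ii), we have $\|P\nabla W\|^2=\|\nabla W\|^2-W^2\ge1-6\varepsilon'$. By (3.15), the smallest eigenvalue is then at most $-2+18\varepsilon'\le-1$.

In the first alternative, $\varphi$ agrees locally with $\frac12-\langle u,\cdot\rangle^2$. Its smallest Hessian eigenvalue is $-2+4\langle u,x\rangle^2$, and its only local minimizers are $\pm u$, where the Hessian is $2I$. This proves (i) and (ii). □

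## 4 Globalization of Riemannian Newton Methods

A globalization strategy has to bring the iterates close to a tilt stable minimizer. We determine the cost of this task for smooth functions whose stationary points are uniformly strongly regular. Condition (2) below is the strong Morse condition of [25], with normalized constants.

**Definition 3** (uniformly regular function) Let $M$ be complete, $\eta\in(0,1]$ and $\rho\ge1$. A smooth function $f:M\to\mathbb R$ that is bounded below is *$(\eta,\rho)$-regular* if:

(1) $\|\operatorname{Hess}f\|\le2$, and the covariant derivative of $\operatorname{Hess}f$ has norm at most $\rho$;

(2) on $O:=\{x\mid\|\operatorname{grad}f(x)\|<\eta\}$, the Hessian has no eigenvalue in $(-\frac12,\frac12)$.

**Lemma 4.1** *Let $f$ be $(\eta,\rho)$-regular. Each component of $O$ contains exactly one stationary point $z$, and every $x$ in that component satisfies*

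$$d(x,z)\le2\|\operatorname{grad}f(x)\|,\qquad|f(x)-f(z)|\le\|\operatorname{grad}f(x)\|^2.\tag{4.1}$$

*The index of the Hessian is constant on the component. If it is zero, then $z$ is a tilt stable minimizer with modulus at most $2$.*

*Proof* Follow the vector field $-(\operatorname{Hess}f)^{-1}\operatorname{grad}f$ from $x\in O$, and put $v:=\|\operatorname{grad}f(x)\|$. At time $t$ the gradient has norm $ve^{-t}$, and the speed is at most $2ve^{-t}$. By completeness, the trajectory exists for all $t\ge0$ and converges to a stationary point $z(x)$. Integration gives (4.1).

The convergence is uniform in $x$, so $z(\cdot)$ is continuous. Stationary points are isolated by (2), and $z(\cdot)$ fixes each of them. Hence $z(\cdot)$ is constant on each component, which contains exactly one stationary point. The assertions about the index follow from (2) and continuity. □

The following method combines gradient steps with negative curvature steps in the standard way. We include it to show that the lower bound is sharp.

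**Algorithm 1** Approaching a Tilt Stable Minimizer

**Input:** an $(\eta,\rho)$-regular function $f$ and $x^0\in M$. Put $\zeta:=\eta/(4\rho)$.

1. **for** $k=0,1,\dots$ **do**
2. Put $v^k:=\operatorname{grad}f(x^k)$. If $\|v^k\|<\eta$ and $\operatorname{Hess}f(x^k)$ is positive definite, stop.
3. **Gradient Step:** If $\|v^k\|\ge\zeta$, set $x^{k+1}:=\exp_{x^k}(-v^k/2)$.
4. **Curvature Step:** Otherwise, take a unit eigenvector $e$ for the smallest Hessian eigenvalue with $\langle v^k,e\rangle\le0$, and set $x^{k+1}:=\exp_{x^k}(\zeta e)$.
5. **end for**

**Theorem 4.2** (upper bound) *Let $f$ be $(\eta,\rho)$-regular on a complete Riemannian manifold. Algorithm 1 stops within distance $2\eta$ of a tilt stable minimizer after at most*
$$C\Big(1+\frac{f(x^0)-\inf f}{\eta^2}\Big)\log(2\rho)$$
*iterations.*

*Proof* The assertion about the final point follows from Lemma 4.1. By Taylor's formula along geodesics, a gradient step decreases $f$ by at least $\|v^k\|^2/4$. In a curvature step the chosen eigenvalue is at most $-\frac12$, so the decrease is at least $\zeta^2/4-\rho\zeta^3/6$. In both cases,

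$$f(x^{k+1})\le f(x^k)-\tfrac1{12}\max\{\|v^k\|^2,\zeta^2\}.\tag{4.2}$$

Thus at most $48(f(x^0)-\inf f)/\eta^2$ steps have $\|v^k\|\ge\eta/2$.

Consider a run of consecutive iterates with $\|v^k\|<\eta/2$. Their steps have length at most $\eta/4$, and $\|\operatorname{grad}f\|$ is $2$-Lipschitz. The run therefore lies in one component of $O$. Let $z$ be its stationary point and put $\Delta_k:=f(x^k)-f(z)$. By (4.1) and (4.2),
$$|\Delta_k|\le\eta^2/4=4\rho^2\zeta^2,\qquad\Delta_{k+1}\le\Delta_k-\tfrac1{12}\max\{|\Delta_k|,\zeta^2\}.$$
The sequence decreases geometrically while $\Delta_k>\zeta^2$. It has at most $25$ terms in $[-\zeta^2,\zeta^2]$, after which its absolute value grows geometrically. Each run thus has length at most $C\log(2\rho)$. □

Let $\mathcal F_\eta(n,\rho)$ be the class of $(\eta,\rho)$-regular functions on $\mathbb R^n$ that equal $\frac12\|x\|^2$ outside $\mathbb B$. Let $Q_\eta(n,\rho)$ be the least number of queries with which some randomized local algorithm, for every function in this class, outputs a point within $2\eta$ of a local minimizer with probability at least $\frac12$. Queries may now be made anywhere.

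**Theorem 4.3** (complexity of globalization) *There is an absolute constant $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$ there exist $c_1,C_1>0$ and $n_0$ such that, for all $n\ge n_0$ and $\rho\ge n^2$,*

$$c_1\min\{\log\rho,\ e^{c_1n}\}\le Q_\eta(n,\rho)\le C_1\min\{\log\rho,\ e^{C_1n}\}.\tag{4.3}$$

*The lower bound holds for functions with exactly three stationary points: two tilt stable global minimizers and one saddle of index one. The upper bound is attained deterministically, using only gradients and Hessians.*

*Proof* We begin with the upper bound. For $f\in\mathcal F_\eta(n,\rho)$, the function $f-\frac12\|\cdot\|^2$ vanishes outside $\mathbb B$ and has Hessian of norm at most $3$. Its absolute value is therefore at most $\frac32$, so $f(0)-\inf f\le3$. Theorem 4.2 gives the bound $C_1\log\rho$.

Alternatively, apply the stopping test of Algorithm 1 to an $(\eta/4)$-net of $\mathbb B$ with at most $(1+8/\eta)^n$ points. A global minimizer lies in $\mathbb B$. Some point of the net belongs to the same component of $O$ and passes the test. This gives the exponential bound.

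For the lower bound, fix a smooth radial cutoff $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $B(0,\frac12)$ and is supported in the interior of $\mathbb B$. Its first three derivatives can be bounded by an absolute constant $C_0\ge1$. Put
$$\eta_0:=\frac1{100C_0},\qquad a:=2\eta,\qquad\varepsilon:=\frac a{100}.$$
Choose a smooth even function $g$ with $g(0)=0$ such that $g'$ is concave on $[0,\infty)$, $g'(t)=2t$ on $[0,a]$, and $g'(t)=3a$ on $[2a,\infty)$. Then

$$0\le g''\le2,\qquad|g'(t)|\le\min\{2|t|,3a\},\qquad g'(t)\ge t+a\quad(a\le t\le2a).\tag{4.4}$$

With $(u,V)$ from Proposition 3.1, define

$$f(x):=\tfrac12\|x\|^2-\chi(x)\,g(V(x)).$$

Proposition 3.1(i)–(iii) and (4.4) give

$$\|\nabla f(x)-x\|\le9C_0a<\tfrac14,\qquad\|\nabla^2f\|\le1+7\varepsilon+15C_0a\le2,\qquad\|\nabla^3f\|\le C_\eta nK^m,\tag{4.5}$$

where $C_\eta$ depends only on $\eta$. In particular, $\|\nabla f(x)\|<\eta$ implies $\|x\|<\frac12$. At a point with $\|x\|<\frac12$, Proposition 3.1(ii) leaves two cases.

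*Case 1: $V=\langle u,\cdot\rangle$ near $x$.* With $t:=\langle u,x\rangle$, we have $\nabla f(x)=x-g'(t)u$. If this vector has norm less than $\eta$, then (4.4) implies $|t|<a/2$ or $||t|-3a|<a/2$. The Hessian is $R_u$ or $I$, respectively. The only possible stationary points of this type are $0$ and $\pm3au$.

*Case 2: $|V(x)|\le\varepsilon$ and $|\langle u,x\rangle|\le\varepsilon$.* Here $f=\frac12\|\cdot\|^2-V^2$ near $x$. The Hessian is within $8\varepsilon$ of a reflection, and $\|\nabla f(x)-R_ux\|\le6\varepsilon$. A stationary point of this type has norm at most $6\varepsilon<a$.

Thus condition (2) of Definition 3 holds. The only stationary points outside $B(0,a)$ are $\pm3au$, where the Hessian is $I$. On $B(0,a)$, both cases give $\det\nabla^2f<0$ and $\|\nabla f(x)-R_ux\|<a$. The Brouwer degree of $\nabla f$ on this ball is therefore $-1$, and every zero contributes $-1$. Hence the ball contains exactly one stationary point, and its index is one. Since $f$ is coercive and $f(3au)=f(-3au)$, the other two stationary points are global minimizers.

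Now take
$$m:=\Big\lfloor\min\Big\{\frac{\log\rho}{4\log K},\ e^{c_0n/4}\Big\}\Big\rfloor.$$
For large $n$ and $\rho\ge n^2$, we have $m\ge1$ and $C_\eta nK^m\le C_\eta\rho^{3/4}\le\rho$. So $f\in\mathcal F_\eta(n,\rho)$.

A query in $\mathbb B$ can be answered from the germ of $V$ at that point, and a query outside $\mathbb B$ carries no information. A point $x$ within $2\eta=a$ of a local minimizer lies in $\mathbb B$ and satisfies $|\langle u,x\rangle|\ge2a$. By Proposition 3.1(ii), it has $|V(x)|\ge2a>\varepsilon$. By Proposition 3.1(iv), a deterministic algorithm finds such a point within $m$ queries with probability at most
$$12m^2e^{-c_0n}\le12e^{-c_0n/2}<\tfrac12$$
for large $n$. Averaging extends this to randomized algorithms, so $Q_\eta(n,\rho)>m$. □

**Remark 2** On smooth functions, the generalized Riemannian Newton method of [1], with the correction step specified there for $C^{1,1}$ functions, is a local algorithm. So is any globalization of it by line search, trust regions, regularization or random restarts. Theorem 4.3 with $\log\rho\ge e^{c_1n}$ rules out a subexponential worst-case bound for such a method to approach a minimizer, if the bound depends only on $n$ and the regularity constants other than $\rho$. It does not rule out asymptotic convergence.

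**Remark 3** Our proof gives $c=e^{-O(1/\varepsilon)}$ in Theorem 3.2, so the lower bounds are asymptotic in the dimension. The Hessians of the hard functions vary on doubly exponentially small scales. Theorem 4.2 shows that this is unavoidable for an exponential lower bound on $(\eta,\rho)$-regular functions with fixed $\eta$ and bounded initial gap. The lower bounds concern local algorithms and do not apply to methods that exploit a formula for $f$.

## 5 Conclusions

A strongly regular saddle point of a $C^{1,1}$ function can require exponentially many local queries to escape, even when the gradient is nearly an isometry and negative curvature is visible at every other point. For uniformly regular smooth functions with $\rho\ge n^2$, the cost of approaching a tilt stable minimizer is logarithmic in the Lipschitz constant $\rho$ of the Hessian, until it becomes exponential in the dimension. The best dependence of the exponent on $\varepsilon$ remains open, as does the complexity for structured nonsmooth problems given by explicit data.

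## Appendix A Appendix

**Lemma A.1** (smoothed squared distance) *To every nonempty closed set $T\subset\mathbb R^n$ and every $r>0$ one can assign a smooth function $h=h_{T,r}\ge0$ such that:*

(a) *$\operatorname{dist}(x,T)^2-2r^2\le h(x)\le2\operatorname{dist}(x,T)^2+2r^2$ for all $x$;*

(b) *$\|\nabla h\|^2\le8h$, $\|\nabla^2h\|\le4$ and $\|\nabla^3h\|\le Cn/r$;*

(c) *if $R>r$, $\operatorname{dist}(x,T)\le2R$, and a closed set $T'$ agrees with $T$ in $B(x,16R)$, then $h_{T,r}=h_{T',r}$ near $x$.*

*Proof* Write $D:=\operatorname{dist}(\cdot,T)$ and, following [23], put
$$h^0(x):=\sup_y\big\{D(y)^2-2\|x-y\|^2\big\}.$$
With $t=\|x-y\|$, the expression in braces is at most $D(x)^2+2tD(x)-t^2$. Hence $D^2\le h^0\le2D^2$, and the supremum may be restricted to $t\le2D(x)$.

The function $h^0+2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Moreover,
$$h^0(x)-2\|x\|^2=\sup_y\big\{(D(y)^2-\|y\|^2)-\|y-2x\|^2\big\}$$
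is concave, because the expression in braces is jointly concave in $(x,y)$. It follows that $h^0$ is differentiable with a $4$-Lipschitz gradient.

Fix an even smooth probability density $\psi$ supported in $[-1,1]$. Let $h$ be the convolution of $h^0$ with
$$\omega(z):=\prod_{i=1}^n\frac{\sqrt n}r\,\psi\Big(\frac{\sqrt n\,z^i}r\Big).$$
This density is even and supported in $B(0,r)$. Taylor's formula gives $|h-h^0|\le2r^2$, which proves (a).

Convolution preserves nonnegativity and the Lipschitz constant of the gradient. Thus $\|\nabla^2h\|\le4$ and
$$0\le h\big(x-\tfrac14\nabla h(x)\big)\le h(x)-\tfrac18\|\nabla h(x)\|^2.$$
For every unit vector $e$ we have $\int|\partial_e\omega|\le Cn/r$. Placing one derivative on $\omega$ gives the bound on $\nabla^3h$. This proves (b).

For (c), both sets are within $2R$ of $x$. If $z\in B(x,R)$, the suprema defining $h^0(z)$ for the two sets may be restricted to $y\in B(x,7R)$. The points of either set nearest to such a $y$ lie in $B(x,16R)$, so the two distances from $y$ agree. Hence the two functions $h^0$ agree on $B(x,R)$. Since $r<R$, their convolutions agree near $x$. □
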